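# Level Statistics of the Doubly Correlated Wishart Model with Power-Law Spectra: Almost Sure Results for the Brownian Sheet

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian field whose covariance factorizes into a spatial and a temporal part is a doubly correlated Wishart model of infinite size. The basic example is the Brownian sheet. We study the singular values of such a field, assuming that the eigenvalues of both correlation operators are regularly varying with exponents below $-1$. We prove that almost every single realization obeys a Weyl law with an explicit constant. Its unfolded spacings follow the distribution of the Gaussian orthogonal ensemble in the real case and of the Gaussian unitary ensemble in the complex case. For the Brownian sheet, a subsequence of density one of the singular functions equidistributes.

## 1. Introduction

Theorems on level statistics in random matrix theory usually concern an ensemble of matrices whose size tends to infinity. In applications there is often only one spectrum, and one averages along it. The conjecture of Bohigas, Giannoni and Schmit [1] is of this second kind: the levels of one fixed chaotic system should be spaced like those of the Gaussian orthogonal ensemble (GOE).

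The same question arises for data that depend on position and time. Correlations in both variables are described by the doubly correlated Wishart model. Waltner, Wirtz and Guhr [2] calculated its eigenvalue density at finite size and proposed the higher correlation functions as a further problem. Suppose that the data are ever finer samples of a continuous field. The correlation matrices then approach trace class operators, and the data matrix approaches a single compact operator. No large parameter is left, and it is not evident that universal statistics survive.

We show that they do. Consider the Brownian sheet $\mathsf B$, the centered Gaussian field on $[0,1]^2$ with covariance $\min(x,x')\min(t,t')$. Let $s_1\ge s_2\ge\dots$ be the singular values of the integral operator with kernel $\mathsf B(x,t)$. We prove that for almost every sample and every $\varepsilon>0$,

$$
s_k=\frac14\left(\frac{3\sqrt3}{2\pi k}\right)^{3/2}\left(1+O(k^{-1+\varepsilon})\right).\tag{1}
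$$

For the same sample, the empirical distribution of the numbers $\frac{2k}{3}\log(s_k/s_{k+1})$ converges to the GOE spacing distribution. The leading asymptotics, with the appropriate exponent and constant, and the spacing law extend to all Gaussian models whose two correlation spectra are regularly varying with exponents below $-1$.

The model and the theorems are given in Sec. 2, where we also discuss earlier work. Sec. 3 sets up a resolvent approach whose bounds do not depend on the matrix size. We apply it to the density in Sec. 4, to the eigenvectors in Sec. 5 and to the loop equations in Sec. 6. The proofs are completed in Sec. 7.

## 2. Doubly Correlated Wishart Model of Infinite Size

### 2.1 Definition

Let $\Lambda_1\ge\Lambda_2\ge\dots>0$ and $\Gamma_1\ge\Gamma_2\ge\dots>0$ be the eigenvalues of two trace class correlation operators. In their eigenbases the data matrix is

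$$
W_{jk}=\sqrt{\Lambda_j\Gamma_k}\,\xi_{jk},\qquad j,k\ge1.\tag{2}
$$

The $\xi_{jk}$ are independent standard Gaussians with $\mathbb E|\xi_{jk}|^2=1$, real for $\beta=1$ and complex for $\beta=2$. The upper left $p\times n$ corner of $W$ is the model of Ref. [2]. The operator $W$ is almost surely Hilbert–Schmidt. We denote its singular values by $s_1\ge s_2\ge\dots$ and its normalized left singular vectors by $u_k$.

Our assumption is regular variation: for some $a,b>1$ and all $t>0$,

$$
\lim_{j\to\infty}\frac{\Lambda_{\lceil tj\rceil}}{\Lambda_j}=t^{-a},\qquad
\lim_{j\to\infty}\frac{\Gamma_{\lceil tj\rceil}}{\Gamma_j}=t^{-b}.\tag{R}
$$

We put

$$
\gamma=a+b-1,\qquad c_x=\frac{\pi/x}{\sin(\pi/x)},\qquad
\ell=\frac{c_a^a\,c_b^b}{c_\gamma^\gamma},\qquad
\sigma_N=\sqrt{N\Lambda_N\Gamma_N}.
$$

By $\mathrm{Sine}_\beta$ we mean the bulk limit of the Gaussian orthogonal ($\beta=1$) or unitary ($\beta=2$) ensemble, scaled to unit intensity. Let $\mathsf P_\beta^{(q)}$ be the law of $q$ consecutive spacings under its Palm measure. For $q=1$ this is the Gaudin–Mehta distribution.

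### 2.2 Results

**Theorem 1 (Weyl law).** *Assume (R). Then almost surely*

$$
s_k^2=\ell\,k\Lambda_k\Gamma_k\,(1+o(1)).
$$

*If $j^a\Lambda_j$ and $j^b\Gamma_j$ converge to positive limits with errors $O(1/j)$, then $o(1)$ can be replaced by $O(k^{-1+\varepsilon})$ for every $\varepsilon>0$.*

The next theorem is our main result.

**Theorem 2 (level statistics).** *Assume (R), and put $\delta_k=\frac{2k}{\gamma}\log(s_k/s_{k+1})$.*

*(a) Almost surely, for every $q\ge1$ and every bounded continuous $f$,*

$$
\lim_{N\to\infty}\frac1N\sum_{k=1}^Nf(\delta_k,\dots,\delta_{k+q-1})=\int f\,d\mathsf P_\beta^{(q)}.
$$

*(b) As $N\to\infty$, the point process $\left\{\frac{2N}{\gamma}\log\frac{s_k}{\sqrt\ell\,\sigma_N}\right\}_k$ converges in law to $\mathrm{Sine}_\beta$ in the vague topology. The same holds for the $p\times n$ corner if $p/N\to\infty$ and $n/N\to\infty$.*

**Theorem 3 (singular vectors).** *Assume (R). Let $O$ be a deterministic bounded operator whose diagonal entries $O_{jj}$ converge to $\bar O$. Then almost surely*

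$$
\lim_{N\to\infty}\frac1N\sum_{k=1}^N|u_k^\dagger Ou_k-\bar O|^2=0.
$$

The Karhunen–Loève expansion brings the Brownian sheet into the form (2), with

$$
\Lambda_j=\Gamma_j=\pi^{-2}(j-\tfrac12)^{-2}
$$

and basis functions $\sqrt2\sin((j-\frac12)\pi x)$. Here $a=b=2$ and $\gamma=3$, so Theorem 1 gives Eq. (1).

If $O$ is multiplication by a continuous function $f$, then $O_{jj}\to\int_0^1f$. We apply Theorem 3 to a countable dense set of such $f$ and use a diagonal argument. This shows that almost surely $u_k(x)^2dx$ tends weakly to Lebesgue measure along a subsequence of density one.

The theorems also cover fractional Brownian sheets with arbitrary Hurst indices $H_1,H_2\in(0,1)$, for which $a=2H_1+1$ and $b=2H_2+1$ by Ref. [3].

### 2.3 Comparison with Previous Results

The density at finite size was obtained in Refs. [2, 4]. The self-consistent equation for large matrices, Eq. (5) below, is known from Refs. [5, 6]. Local laws were proved in Refs. [7, 8, 9] and edge universality in Ref. [8]. These local results require comparable dimensions and bounded correlation matrices whose spectra do not concentrate at zero, which excludes the model (2). For one trace class covariance, dimension-free approximations at negative spectral parameter are given in Ref. [10]. They do not resolve individual levels.

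Fixed random operators with random matrix spectra have been constructed as limits of $\beta$-ensembles [11, 12]. The matrix of Lévy areas of a $d$-dimensional Brownian motion is exactly solvable and has sine statistics as $d\to\infty$ [13]. We know of no earlier result on the level spacings of the Brownian sheet.

We use three existing ideas. The local law is proved by the method of characteristics [14, 15]. Eigenvector overlaps are controlled through products of two resolvents, as in Refs. [16, 17]. The limit is identified by the criterion of Bourgade and Huang [18], which we state in Sec. 6.

Three further steps are needed here. The coercivity bound of Lemma 4 replaces the boundedness of the correlation matrices. The overlap estimate is extended to an unbounded observable. Finally, the criterion is applied to one fixed sample, with the position in the spectrum as the only source of randomness.

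## 3. Resolvent Approach

In Secs. 3–6 we consider a finite corner with $p,n\ge4N$ and study its singular values with index of order $N$. All estimates will be uniform in $p$ and $n$.

Let $d_1,\dots,d_{p+n}$ be the numbers $\Lambda_j/\Lambda_N$, $j\le p$, followed by $\Gamma_j/\Gamma_N$, $j\le n$. We define

$$
K=\mathrm{diag}(1/d_i),\qquad
X=\frac1{\sqrt N}\begin{pmatrix}0&\xi\\ \xi^\dagger&0\end{pmatrix},\qquad
G(z)=(X-zK)^{-1}=\sum_k\frac{\phi_k\phi_k^\dagger}{x_k-z}.\tag{3}
$$

Here $X\phi_k=x_kK\phi_k$ and $\phi_k^\dagger K\phi_l=\delta_{kl}$. The $x_k$ are the singular values of the corner divided by $\sigma_N$, their negatives, and $|p-n|$ zeros.

We write $\langle Y\rangle=N^{-1}\operatorname{tr}Y$. The operator, Hilbert–Schmidt and trace norms are $\|Y\|$, $\|Y\|_2$ and $\|Y\|_1$. Let $P_1,P_2$ be the projections onto the two blocks, and put $\bar\alpha=3-\alpha$ and $\tau=2/\beta-1$. For deterministic $Y$,

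$$
\mathbb E\,XYX=\mathcal S[Y]+\frac\tau NY^\circ,\tag{4}
$$

where

$$
\mathcal S[Y]=\sum_{\alpha=1,2}\langle P_{\bar\alpha}Y\rangle P_\alpha,\qquad
Y^\circ=P_1Y^TP_2+P_2Y^TP_1.
$$

The deterministic approximation of $G$ is a diagonal solution of

$$
M=-(zK+\mathcal S[M])^{-1}.\tag{5}
$$

This is a pair of equations for $m_\alpha=\langle P_\alpha M\rangle$. We also put $g_\alpha=\langle P_\alpha G\rangle$ and

$$
g_0=\langle KG\rangle+\frac{p+n}{Nz}=\frac2{Nz}\sum_{x_k>0}\frac{x_k^2}{x_k^2-z^2},\qquad
m_0=\langle KM\rangle+\frac{p+n}{Nz}=-\frac{2m_1m_2}{z}.\tag{6}
$$

We work under the following hypothesis, which is derived from (R) in Sec. 7.1.

**Hypothesis (B).** Constants $C_0\ge1$, $0<r\le1/3$ and an interval $J\subset[5r,C_0]$ are fixed. The sequence $\Lambda$ satisfies

$$
\Lambda_{4N}\ge\Lambda_N/C_0,\qquad \sum_{j>N}\Lambda_j\le C_0N\Lambda_N,\qquad \Lambda_1\le N^{C_0}\Lambda_N,\tag{7}
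$$

and so does $\Gamma$. On $U=\{z:\operatorname{dist}(z,J)<3r\}$, Eq. (5) has a holomorphic solution with

$$
|M_{ii}|\le C_0\min(1,d_i),\qquad \operatorname{Im}m_\alpha\ge\frac1{C_0},\qquad
\left|1-\langle P_1M^2\rangle\langle P_2M^2\rangle\right|\ge\frac1{C_0}.\tag{8}
$$

Constants $C,c$ below never depend on $N$, $p$ or $n$. By (B), the quantities $\|M\|$, $\|KM\|$ and $\langle|M|\rangle$ are bounded. For $E\in J$ we have $\operatorname{Im}M=|M|^2\mathcal S[\operatorname{Im}M]$, and

$$
\nu(E):=\operatorname{Im}m_0(E)=\langle K\operatorname{Im}M(E)\rangle\in[c,C].
$$

The lower bound comes from the indices between $N$ and $4N$. The mean density will be $N\nu/\pi$.

An event holds *with high probability* if its complement has probability $O(N^{-D})$ for every $D$. We write $Y\prec Z$ or $Y=O_\prec(Z)$ if, for every $\varepsilon>0$, $|Y|\le N^\varepsilon Z$ with high probability. The same notation is used for deterministic quantities. Let $X_t$, $0\le t\le1$, be the matrix Brownian motion with $X_0=0$ and $X_1=X$.

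**Lemma 4.** *Assume (B). Every moment of $\Xi=N^{-1}\sum_k\min(1,x_k^2)$ is bounded. Let $\Pi$ project onto the first $4N$ coordinates of each block. With high probability, for all $t\in[\frac12,1]$ and all vectors $\phi$,*

$$
\|\phi\|\le C\left(\|K^{1/2}\phi\|+\|\Pi X_t\phi\|\right).\tag{9}
$$

*Proof.* Setting the first $N$ rows and columns of the corner to zero is a perturbation of rank at most $2N$. Hence

$$
N\Xi\le4N+2\sigma_N^{-2}\sum_{j,k>N}\Lambda_j\Gamma_k|\xi_{jk}|^2.
$$

Minkowski's inequality and (7) give the first claim.

Let $\Pi'$ project onto the first $N$ coordinates of each block. Since $K\ge1$ on the other coordinates, $\|(1-\Pi')\phi\|\le\|K^{1/2}\phi\|$.

We use the standard Gaussian bounds on extreme singular values, together with Gaussian concentration [19]. The matrix $\Pi X_t\Pi'$ consists of two $4N\times N$ Gaussian blocks of variance $t/N$. Their smallest singular values exceed $0.6$ with high probability. For a real standard Gaussian matrix $\xi$ with $4N$ rows and a deterministic $Y$, Chevet's inequality reads $\mathbb E\|\xi Y\|\le\sqrt{4N}\|Y\|+\|Y\|_2$. By (7) it follows that $\|\Pi X_t(1-\Pi')K^{-1/2}\|\le C$ with high probability.

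We apply these bounds on a grid of times of mesh $1/N$. Between grid points, the increments of both matrices have norm $o(1)$ by the same norm bound and Lévy's maximal inequality. Thus for all $t\in[\frac12,1]$,

$$
\tfrac12\|\Pi'\phi\|\le\|\Pi X_t\Pi'\phi\|\le\|\Pi X_t\phi\|+C\|K^{1/2}\phi\|.\qquad\square
$$

The symmetry of the spectrum controls the contribution of the many small eigenvalues. Pairing $x_k$ with $-x_k$ gives

$$
g_0(z)=\frac1N\sum_{|x_k|>r}\frac1{x_k-z}+\chi(z),\qquad |\chi|\le C\Xi\ \text{ on }U,\tag{10}
$$

where $\chi$ is holomorphic and real on the real axis.

For $|\operatorname{Im}z|,|\operatorname{Im}z'|\ge c/N$, Eq. (7) gives the deterministic bound $\|G(z)\|_1+\|G(z)KG(z')\|_1\le N^C$. Together with (10), this bounds every quantity whose expectation we estimate below by $N^C(1+\Xi)^C$. Bounds with high probability may therefore be used under expectations.

## 4. Eigenvalue Density on Short Scales

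### 4.1 Local Law

**Proposition 5.** *Assume (B). Fix $\varepsilon_0>0$, and let $B$ be deterministic with $\|B\|\le1$. Simultaneously for $z=E+i\eta$ with $E\in J$ and $N^{\varepsilon_0-1}\le\eta\le r$,*

$$
|\langle B(G-M)\rangle|+|g_0-m_0|\prec\frac1{N\eta},\qquad \|G\|\prec\frac1\eta,\qquad \|G\|_2^2\prec\frac N\eta.\tag{11}
$$

*Simultaneously for all intervals $J'\subset J$,*

$$
\#\{k:x_k\in J'\}-\frac N\pi\int_{J'}\nu(E)\,dE\prec1.\tag{12}
$$

*Proof.* Fix $z\in U$ with $\eta=\operatorname{Im}z\ge N^{3\varepsilon-1}$, where $\varepsilon>0$ is small. Put

$$
Z_t=zK+(1-t)\mathcal S[M],\qquad H_t=X_t-Z_t,\qquad G_t=H_t^{-1},\qquad \eta_t=\eta+1-t.
$$

Then $G_0=M$ and $G_1=G$. We have $\operatorname{Im}Z_t\ge\eta K+(1-t)/C_0$ and

$$
\operatorname{Im}G_t=G_t^\dagger(\operatorname{Im}Z_t)G_t=G_t(\operatorname{Im}Z_t)G_t^\dagger.\tag{13}
$$

*Norm bounds.* Since $K\le C_0$ on the range of $\Pi$, we have $\|\Pi Z_t\phi\|\le C\|K^{1/2}\phi\|+C(1-t)\|\phi\|$. On the event (9) it follows that

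$$
\eta_t\|\phi\|^2\le C\phi^\dagger(\operatorname{Im}Z_t)\phi+C\eta\|\Pi H_t\phi\|^2.
$$

For $t\le1/2$ this holds without (9). We insert $\phi=G_t\psi$ and obtain $G_t^\dagger G_t\le C(\operatorname{Im}G_t/\eta_t+\Pi)$. Therefore

$$
\|G_t\|\le\frac C{\eta_t},\qquad \|G_t\|_2^2\le\frac{CN}{\eta_t}\left(1+\operatorname{Im}\langle G_t\rangle\right).\tag{14}
$$

*The flow.* Put $e_\alpha=\langle P_\alpha(G_t-M)\rangle$. Itô's formula and (4) give

$$
d\langle BG_t\rangle=-\langle G_tBG_t\,dX_t\rangle+\sum_{\alpha'}e_{\bar\alpha'}\langle BG_tP_{\alpha'}G_t\rangle\,dt+\frac\tau N\langle BG_tG_t^\circ G_t\rangle\,dt.\tag{15}
$$

Let $v_t=\max_\alpha|e_\alpha|/\operatorname{Im}m_\alpha$. We stop the process when $v_t$ reaches $N^{2\varepsilon}/(N\eta_t)$, which is at most $1$.

Up to this time, by (14), the quadratic variation of the first term grows at a rate at most $CN^{-3}\|G_tBG_t\|_2^2\le CN^{-2}\eta_t^{-3}$. We apply the exponential martingale inequality on dyadic ranges of $\eta_t$. With high probability it bounds the martingale by $N^\varepsilon/(N\eta_t)$ for all $t$. The last term of (15) is $O(N^{-1}\eta_t^{-2})$, and its integral is $O(1/(N\eta_t))$.

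The middle term is at most $Cv_t/\eta_t$. For $B=P_\alpha$ we also need a bound with a sharp constant. We use

$$
2|\langle P_\alpha G_tP_{\alpha'}G_t\rangle|\le\langle P_\alpha G_tP_{\alpha'}G_t^\dagger\rangle+\langle P_\alpha G_t^\dagger P_{\alpha'}G_t\rangle
$$

together with (13) and $(1-t)\mathcal S[\operatorname{Im}M]\le\operatorname{Im}Z_t$. The middle term is then at most

$$
\frac{v_t\operatorname{Im}\langle P_\alpha G_t\rangle}{1-t}\le\frac{v_t(1+v_t)\operatorname{Im}m_\alpha}{1-t}.
$$

Consequently

$$
v_t\le\frac{CN^\varepsilon}{N\eta_t}+\int_0^t\lambda_sv_s\,ds,\qquad
\lambda_s=\min\left(\frac{1+v_s}{1-s},\frac C{\eta_s}\right).
$$

Using the first entry of the minimum for $1-s\ge\eta$ and the second otherwise, we find $\exp\int_s^t\lambda\le C\eta_s/\eta_t$. Gronwall's inequality yields $v_t\le CN^\varepsilon\log N/(N\eta_t)$. Hence the process is not stopped.

Integrating (15) for general $B$ now gives $|\langle B(G-M)\rangle|\le CN^{2\varepsilon}/(N\eta)$. The norm bounds in (11) follow from (14).

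*The determinant.* We choose a holomorphic branch of $\log\det$ on the convex set of matrices with negative definite imaginary part. Then

$$
d\log\det H_t=\operatorname{tr}(G_t\,dX_t)+N(m_1m_2-e_1e_2)\,dt-\frac\tau2\langle G_tG_t^\circ\rangle\,dt.
$$

The total quadratic variation and the integral of the last term are $O(\log N)$. Moreover $N\int|e_1e_2|\,dt\le CN^{4\varepsilon}/(N\eta)\le CN^\varepsilon$. Thus with high probability

$$
\Delta(z):=\log\det H_1-\log\det H_0-Nm_1m_2=O(N^\varepsilon).
$$

Differentiation in $z$ gives $\Delta'=-\operatorname{tr}K(G-M)=-N(g_0-m_0)$.

All these quantities have Lipschitz constants at most $N^C(1+\Xi)$ in $z$, on a fixed compact subset of $U$ containing the points we need. A grid argument makes the bounds simultaneous in $z$. Cauchy's estimate on a circle of radius $\eta/2$ then gives the bound on $g_0-m_0$. Since $\varepsilon$ is arbitrary, (11) follows.

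*Counting.* Taking imaginary parts in (10) and (11), we get

$$
\sum_k\frac{\|\phi_k\|^2+\mathbf 1(|x_k|>r)}{|x_k-E-i\eta|^2}\prec\frac N\eta.\tag{16}
$$

This extends to $1/N\le\eta\le r$, because $\eta^2$ times the left-hand side increases with $\eta$ and $\varepsilon_0$ is arbitrary.

Let $E_1,E_2$ be the endpoints of $J'$ and let $\eta=N^{\varepsilon_0-1}$. The bound on $\Delta(E_2+i\eta)-\Delta(E_1+i\eta)$ and Eq. (10) give

$$
\sum_{|x_k|>r}\frac1\pi\int_{J'}\frac{\eta\,dE}{(x_k-E)^2+\eta^2}=\frac N\pi\int_{J'}\nu+O_\prec(N\eta).
$$

Each summand differs from $\mathbf 1(x_k\in J')$ by at most $\sum_i\min(1,\eta/|x_k-E_i|)$. By (16) on dyadic scales and $\Xi\prec1$, these errors add up to $O_\prec(N\eta)$. This proves (12). $\square$

### 4.2 Spectral Windows

For $E\in J$ and $N^{-3/4}\le y\le r$ let $I(y)=\{k:|x_k-E|\le y\}$. We split the sum (3) accordingly:

$$
G=G^{\rm in}+G^{\rm out},\qquad G^{\rm in}=VRV^\dagger.
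$$

The matrix $V$ has the columns $\phi_k$, $k\in I(y)$, and $R=\mathrm{diag}\,(x_k-z)^{-1}$. For $|z-E|\le y/2$ we claim that

$$
\|V\|\prec1,\qquad \|G^{\rm out}(z)\|_2^2\prec\frac Ny,\qquad
\sum_{k\notin I(y)}\frac{\|\phi_k\|^2+\mathbf 1(|x_k|>r)}{|x_k-E|^2}\prec\frac Ny.\tag{17}
$$

The first bound follows from $VV^\dagger\le C\operatorname{Im}G(E+ir)$. It remains true if $V$ contains all columns with $|x_k|\le2C_0$. The third bound follows from (16).

For the second, put $\zeta=E+iy$. Then $G^{\rm out}(z)-G(\zeta)=\sum_k\omega_k\phi_k\phi_k^\dagger$ with $|\omega_k|\le C\operatorname{Im}(x_k-\zeta)^{-1}$. The real and imaginary parts of this matrix lie between $\pm C\operatorname{Im}G(\zeta)$. Its Hilbert–Schmidt norm is therefore at most $C\|G(\zeta)\|_2$, and (11) applies.

## 5. Eigenvector Overlaps

We now show that on a short window every bounded observable acts as a multiple of the unbounded matrix $K$.

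**Proposition 6.** *Assume (B). Let $E\in J$, and let $O$ be deterministic and Hermitian with $\|O\|\le1$. Put*

$$
\theta=\frac{\langle O\operatorname{Im}M(E)\rangle}{\nu(E)},\qquad
\Phi(y)=\sum_{k,l\in I(y)}|\phi_k^\dagger O\phi_l-\theta\delta_{kl}|^2.
$$

*Then $\mathbb E\,\Phi(N^{-3/4})\prec N^{-1/8}$.*

*Proof.* Let $A=O-\theta K$, so that $\langle A\operatorname{Im}M(E)\rangle=0$. Take $z=E+i\eta$ with $N^{-3/4}\le\eta\le N^{-1/2}$. Let $(z',G',M')$ be either $(z,G,M)$ or $(\bar z,G^\dagger,M^\dagger)$, and put

$$
Y=GAG',\qquad Q(z')=\langle AY\rangle-\theta^2\frac{p+n}{Nzz'},\qquad
\mathcal E=1+\max_{z'}\frac{\mathbb E\|Y\|_1}{N^2\eta}.
$$

We have $GKG'=\sum_k\phi_k\phi_k^\dagger/((x_k-z)(x_k-z'))$. Hence (11) and (16) give

$$
\|Y\|_1\prec N/\eta.\tag{18}
$$

*Step 1: $\mathbb EQ(z')\prec\mathcal E$.* We insert $G=M-M(X+\mathcal S[M])G$ into $Y$. Gaussian integration by parts gives

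$$
\mathbb EY=\mathbb E\left[MAG'+M\mathcal S[Y]G'+M\mathcal S[G-M]Y+\frac\tau NM(G^\circ Y+Y^\circ G')\right].\tag{19}
$$

We multiply by $B\in\{P_1,P_2,A\}$ and take the normalized trace. In each case $BM$ is bounded. By (11), the third and fourth terms contribute $O_\prec(\mathcal E)$. So does the replacement of $G'$ by $M'$ in the second term.

For $B=P_\alpha$ the matrix $BMA$ is bounded, so the first term is $O_\prec(1)$. For $B=A$ we use

$$
KMK=-K/z-\mathcal S[M]MK/z.
$$

It shows that $AMA+\theta^2K/z$ is bounded. By (6) and (11),

$$
\langle AMAG'\rangle=\theta^2\frac{p+n}{Nzz'}+O_\prec(1).
$$

The only term that grows with the dimension is thus the one subtracted in $Q$. With $q_\alpha=\mathbb E\langle P_\alpha Y\rangle$ we obtain

$$
q_\alpha=\langle P_\alpha MM'\rangle q_{\bar\alpha}+O_\prec(\mathcal E),\qquad
\mathbb EQ(z')=\sum_\alpha\langle AP_\alpha MM'\rangle q_{\bar\alpha}+O_\prec(\mathcal E).\tag{20}
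$$

All coefficients in (20) are bounded. For $z'=z$, the last condition in (8) gives $q_\alpha\prec\mathcal E$, and the claim follows.

For $z'=\bar z$ we use $\operatorname{Im}m_1=\langle P_1|M|^2\rangle\operatorname{Im}m_2+O(\eta)$. Put $\lambda=q_2/\operatorname{Im}m_2$, which is $O_\prec(1/\eta)$ by (18). The first equation in (20) gives $q_1=\lambda\operatorname{Im}m_1+O_\prec(\mathcal E)$. Hence

$$
\mathbb EQ(\bar z)=\lambda\,\langle A|M|^2\mathcal S[\operatorname{Im}M]\rangle+O_\prec(\mathcal E).
$$

The trace on the right vanishes at $\eta=0$ by the choice of $\theta$. It is $O(\eta)$, because $|\partial_zM_{ii}|\le C\min(1,d_i)$ by Cauchy's estimate. This completes Step 1.

*Step 2: positivity.* Let $f(x)=\operatorname{Im}(x-z)^{-1}$. The spectral decomposition gives

$$
\frac N2\operatorname{Re}\left[Q(\bar z)-Q(z)\right]=\sum_{k,l}f(x_k)f(x_l)|\phi_k^\dagger A\phi_l|^2-\theta^2(p+n)f(0)^2.
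$$

The terms with $k,l\in I(\eta)$ contribute at least $\Phi(\eta)/(4\eta^2)$. We also keep the terms with $k=l$ and $|x_k|\le r$, for which $|\phi_k^\dagger A\phi_k|^2\ge\theta^2-2|\theta|\|\phi_k\|^2$.

The function $f^2$ has a bounded second derivative on $[-r,r]$, and the spectrum is symmetric. Therefore

$$
\sum_{|x_k|\le r}f(x_k)^2-(p+n)f(0)^2=O(N\Xi).
$$

Moreover $\sum_{|x_k|\le r}\|\phi_k\|^2\prec N$ by (16). Together with Step 1 this yields

$$
\mathbb E\,\Phi(\eta)\prec N\eta^2+\frac\eta N\max_{z'}\mathbb E\|Y\|_1.\tag{21}
$$

*Step 3: one iteration.* At $y=N^{-1/2}$, Eqs. (18) and (21) give $\mathbb E\,\Phi(y)\prec1$. Now take $\eta=N^{-3/4}$ and split both resolvents with respect to $I(y)$. Since the $\phi_k$ are $K$-orthogonal,

$$
Y=VR(V^\dagger AV)R'V^\dagger+G^{\rm out}OG'+G^{\rm in}OG'^{\,\rm out}-\theta\,G^{\rm out}KG'^{\,\rm out}.
$$

Here $\|V^\dagger AV\|_2^2=\Phi(y)$, $\|R\|\le1/\eta$ and $\|R'\|_2^2\prec N/\eta$. By (17),

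$$
\frac\eta N\|Y\|_1\prec\left(\frac{\Phi(y)}{N\eta}\right)^{1/2}+\left(\frac\eta y\right)^{1/2}.
$$

The expectation of the right-hand side is $O_\prec(N^{-1/8})$. A second application of (21) proves the proposition. $\square$

## 6. Loop Equations

For a function $h$ and points $w_1,\dots,w_q\in\mathbb C\setminus\mathbb R$ we define

$$
\mathcal L[h]=\left(\tau h'(w_1)+h(w_1)^2+1\right)\prod_{j=2}^qh(w_j)
+\frac2\beta\sum_{j=2}^q\left(\partial_{w_j}\frac{h(w_1)-h(w_j)}{w_1-w_j}\right)\prod_{l\ne1,j}h(w_l).
$$

We need the following special case of Theorem 1.9 of Ref. [18].

**Criterion (Bourgade and Huang).** *Let $h_N$ be random functions of the form $c+\sum_k(y_k-w)^{-1}$, with real $c$ and finitely many real $y_k$. Suppose that $h_N(w)$ has all moments for nonreal $w$. Suppose also that for every $q\ge1$, $\mathbb E\mathcal L[h_N]\to0$ uniformly on compact subsets of $(\mathbb C\setminus\mathbb R)^q$. Then $\{y_k/\pi\}$ converges in law to $\mathrm{Sine}_\beta$ in the vague topology.*

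For $E\in J$ we put

$$
h_E(w)=\frac{g_0(z)-\operatorname{Re}m_0(E)}{\nu(E)},\qquad z=E+\frac{w}{N\nu(E)}.\tag{22}
$$

**Proposition 7.** *Assume (B). Uniformly for $E\in J$ and for arguments in a compact subset of $\mathbb C\setminus\mathbb R$, every absolute moment of $h_E(w)$ is $O_\prec(1)$, and*

$$
\mathbb E\mathcal L[h_E]\prec N^{-1/16},\qquad
\int_J\left|\mathbb E\,\mathcal L[h_E]\,\overline{\mathcal L[h_{E'}]}\right|dE'\prec N^{-1/16}.\tag{23}
$$

*Proof.* For the points $z$ in (22), $|x_k-z|$ is comparable to $|x_k-E-i/N|$. Hence (16) and (17) give $\|G(z)\|_2\prec N$ and $\|R\|_2\prec N$. Comparing $g_0(z)$ with $g_0(E\pm iN^{\varepsilon-1})$ by (10) and (16) gives $h_E(w)\prec1$. The same argument applies to $g_1$ and $g_2$.

*An exact equation.* Put

$$
T(z,z')=\frac1{2N}\sum_\alpha\langle P_\alpha G(z)P_{\bar\alpha}G(z')\rangle.
$$

Let $F$ be a polynomial in $g_0(z_2),\dots,g_0(z_q)$. Since $zg_0=\langle XG\rangle$, Gaussian integration by parts gives

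$$
\mathbb E\left[\left(\frac z2g_0(z)+g_1(z)g_2(z)+\tau T(z,z)\right)F\right]
+\frac2{\beta N}\sum_j\mathbb E\left[\partial_{z_j}T(z,z_j)\frac{\partial F}{\partial g_0(z_j)}\right]=0.\tag{24}
$$

Besides (4) and $G^T=G$ for $\beta=1$, this uses two facts about an independent copy $\tilde X$ of $X$. The derivative of $g_0(z')$ in the direction $\tilde X$ is $-\partial_{z'}\langle\tilde XG(z')\rangle$. The average of $\langle\tilde XG(z)\rangle\langle\tilde XG(z')\rangle$ over $\tilde X$ is $4T(z,z')/(\beta N)$.

*Elimination of the eigenvectors.* We use the window $I(y)$ with $y=N^{-3/4}$. Let $\Phi$ be the sum of the two quantities $\Phi(y)$ for $O=P_1$ and $O=P_2$. The corresponding constants are $\theta_\alpha=\operatorname{Im}m_\alpha/\nu$. Here and below, $m_\alpha$ and $\nu$ are evaluated at $E$. Put $\varrho=\Phi^{1/2}+N^{-1/8}$. By Proposition 6, $(\mathbb E\varrho^2)^{1/2}\prec N^{-1/16}$. We claim that

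$$
g_\alpha(z)=\operatorname{Re}m_\alpha+\operatorname{Im}m_\alpha\,h_E(w)+O_\prec(\varrho),\tag{25}
$$

$$
T(z,z')=\operatorname{Im}m_1\operatorname{Im}m_2\,\frac{h_E(w)-h_E(w')}{w-w'}+O_\prec(\varrho).\tag{26}
$$

For (25) we may assume $\operatorname{Im}w>0$. We compare the values of $g_\alpha-\theta_\alpha g_0$ at $z$ and at $\zeta=E+iN^{-7/8}$. At either point, the terms with $k\in I(y)$ contribute at most $N^{-1}\Phi^{1/2}\|R\|_2\prec\Phi^{1/2}$. By (10) and (17), the remaining terms change by $O_\prec(|z-\zeta|/y)=O_\prec(N^{-1/8})$. By (11), the value at $\zeta$ is $m_\alpha-\theta_\alpha m_0+O_\prec(N^{-1/8})$. This proves (25).

For (26), replacing both resolvents in $T$ by $G^{\rm in}$ costs

$$
O_\prec\left(N^{-2}\cdot N\cdot\sqrt{N/y}\right)=O_\prec(N^{-1/8}).
$$

We are left with $\frac12N^{-2}\sum_\alpha\operatorname{tr}\left[(V^\dagger P_\alpha V)R(V^\dagger P_{\bar\alpha}V)R'\right]$. Replacing each $V^\dagger P_\alpha V$ by $\theta_\alpha$ costs $O_\prec(N^{-2}\Phi^{1/2}\|R\|\|R'\|_2)=O_\prec(\Phi^{1/2})$. Finally, by (10) and (17),

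$$
N^{-2}\operatorname{tr}RR'=\nu^2\,\frac{h_E(w)-h_E(w')}{w-w'}+O_\prec(N^{-1/4}).
$$

This proves (26). By Cauchy's formula, (26) may be differentiated in $w'$, with an error $O_\prec(N^{-1/16})$ in $L^2$.

*The first bound.* The real quadratic polynomial

$$
h\mapsto\frac E2(\operatorname{Re}m_0+\nu h)+\prod_\alpha(\operatorname{Re}m_\alpha+h\operatorname{Im}m_\alpha)
$$

vanishes at $h=i$ by (6). It therefore equals $\operatorname{Im}m_1\operatorname{Im}m_2\,(h^2+1)$. We insert (25) and (26) into (24), with $w=w_1$ and $F=\prod_{j\ge2}h_E(w_j)$, and divide by $\operatorname{Im}m_1\operatorname{Im}m_2$. The Cauchy–Schwarz inequality gives the first bound in (23).

*The second bound.* We multiply this $F$ by $\overline{\mathcal L[h_{E'}]}$. By Cauchy's formula, the new factor is an integral of monomials in the values $h_{E'}(w')$ against a finite measure, with $w'$ in a compact subset of $\mathbb C\setminus\mathbb R$. Thus (24) still applies.

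The previous calculation now produces $\mathbb E\,\mathcal L[h_E]\overline{\mathcal L[h_{E'}]}$, an error $O_\prec(N^{-1/16})$, and additional terms. Each additional term is the product of a factor $O_\prec(1)$ and $\partial_{w'}T(z,z')$, where $z'$ is the point near $E'$ that belongs to $w'$.

Let $V'$ be the matrix of eigenvectors in the window around $E'$. Removing the outer parts as before gives

$$
T(z,z')\prec N^{-1/8}+\sum_\alpha\|V^\dagger P_\alpha V'\|_2.
$$

Each eigenvector lies in the window around $E'$ only for a set of $E'$ of length at most $2y$. Let $V_*$ contain all columns with $|x_k|\le2C_0$. Then

$$
\int_J\|V^\dagger P_\alpha V'\|_2^2\,dE'\le2y\,\|V\|_2^2\,\|V_*\|^2\prec Ny^2=N^{-1/2}.
$$

After integration over $E'$, the additional terms therefore contribute $O_\prec(N^{-1/8})$. $\square$

## 7. Asymptotic Expressions

### 7.1 Solution of the Self-Consistent Equation

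We assume (R) and fix a compact interval $J\subset(0,\infty)$. By the uniform convergence theorem and Karamata's theorem [20], the limits in (R) are locally uniform in $t$, and

$$
\sum_{j>N}\Lambda_j\sim\frac{N\Lambda_N}{a-1},\qquad \Lambda_N=N^{-a+o(1)}.
$$

This gives (7). It also shows that, as $N\to\infty$ and $p/N\to\infty$,

$$
\psi_1(\kappa):=\frac1N\sum_{j\le p}\frac1{1+\kappa\Lambda_N/\Lambda_j}\longrightarrow\int_0^\infty\frac{dx}{1+\kappa x^a}=c_a\kappa^{-1/a},\tag{27}
$$

locally uniformly on $\mathbb C\setminus(-\infty,0]$. The value $p=\infty$ is allowed. The function $\psi_2$, defined in the same way from $\Gamma$, tends to $c_b\kappa^{-1/b}$.

Eq. (5) is equivalent to

$$
m_1=-\frac{\psi_1(z/m_2)}{m_2},\qquad m_2=-\frac{\psi_2(z/m_1)}{m_1}.
$$

In a neighborhood of $J$ the limiting equations have the solution

$$
m_1=z\left(\frac\mu{c_b}\right)^b,\qquad m_2=z\left(\frac\mu{c_a}\right)^a,\qquad
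\mu=c_\gamma e^{i\pi/\gamma}\left(\frac\ell{z^2}\right)^{1/\gamma},
$$

for which $m_1m_2=-\mu$. For real $z$ the arguments of $m_1$ and $m_2$ are $\pi b/\gamma$ and $\pi a/\gamma$. Both lie in $(0,\pi)$, because $a,b>1$.

The Jacobian determinant of the system is $1-\langle P_1M^2\rangle\langle P_2M^2\rangle$. Its limit is

$$
1-\left(1-\frac1a\right)\left(1-\frac1b\right)=\frac\gamma{ab}\ne0.
$$

Let $r$ be small and $N$, $p/N$, $n/N$ be large. By the implicit function theorem there is a unique solution on $U$ close to the limiting one. It is holomorphic and converges uniformly to the limiting solution.

For $i$ in block $\alpha$ we have $M_{ii}=-m_{\bar\alpha}^{-1}d_i/(d_i+z/m_{\bar\alpha})$, and $z/m_{\bar\alpha}$ stays in a compact subset of $\mathbb C\setminus(-\infty,0]$. Hence (8) holds, and (B) is verified. The density satisfies

$$
\frac{\nu(E)}\pi\longrightarrow\rho(E):=\frac2{\gamma E}\left(\frac\ell{E^2}\right)^{1/\gamma}\tag{28}
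$$

uniformly on $J$.

Now fix a large $N$ and let $p=n\to\infty$. The corners converge to $W$ in Hilbert–Schmidt norm, and their singular values increase to those of $W$. The solutions $m_\alpha$ converge as well. By the last expression for $g_0$ in (6) and dominated convergence, $g_0(z)$ converges in every $L^q$, locally uniformly off the real axis.

Our bounds are uniform in $p$ and $n$. Therefore the moment bounds on $\Xi$, Eqs. (10) and (12), and Proposition 7 also hold for the infinite matrix, with $x_k=\pm s_k/\sigma_N$.

### 7.2 Weyl Law

*Proof of Theorem 1.* Let $\mathcal N(s)=\#\{k:s_k>s\}$, and let $N$ run through the powers of two. We have $\sigma_{N/2}/\sigma_N\to2^{\gamma/2}$. By (12), (28) and the Borel–Cantelli lemma, almost surely

$$
\mathcal N(E\sigma_N)-\mathcal N(\sigma_{N/2})=N\left(\frac\ell{E^2}\right)^{1/\gamma}-\frac N2\,\ell^{1/\gamma}+o(N),
$$

locally uniformly in $E>0$. Summing the case $E=1$ over the powers of two gives $\mathcal N(\sigma_N)=N\ell^{1/\gamma}+o(N)$. Hence

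$$
\mathcal N(E\sigma_N)=N(\ell/E^2)^{1/\gamma}+o(N).\tag{29}
$$

For $N\le k<2N$ this means $s_k^2\sim\ell\sigma_N^2(k/N)^{-\gamma}\sim\ell\sigma_k^2$.

Under the additional assumption, $\Lambda_N/\Lambda_j=((j+O(1))/N)^a(1+O(1/N))$, and similarly for $\Gamma$. The error in (27) is then $O(1/N)$. The same follows for (28) and for the ratios $\sigma_k/\sigma_N$ with $N/2\le k\le 2N$. Every $o(N)$ above becomes $O(N^\varepsilon)$, which proves the second statement. $\square$

### 7.3 Level Statistics

*Proof of Theorem 2.* We freeze the regular part $\chi$ in (10) and put

$$
\tilde h_E(w)=\frac{\chi(E)-\operatorname{Re}m_0(E)}{\nu(E)}+\sum_{|x_k|>r}\frac1{N\nu(E)(x_k-E)-w}.
$$

This function has the form required by the criterion, and it has all moments. On compact sets, $|\tilde h_E-h_E|\le C\Xi/N$. Thus (23) also holds for $\tilde h_E$.

For part (b) we take $E=\sqrt\ell$ and apply the criterion, using the first bound in (23). The stated scaling follows from $E\rho(E)=2/\gamma$.

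For part (a), fix rationals $0<t_1<t_2$ and put

$$
J=\left[\sqrt\ell\,t_2^{-\gamma/2},\ \sqrt\ell\,t_1^{-\gamma/2}\right],\qquad
\mathcal A_N=\frac1{t_2-t_1}\int_J\mathcal L[\tilde h_E]\,\rho(E)\,dE.
$$

Note that $\int_J\rho=t_2-t_1$. The second bound in (23) gives $\mathbb E|\mathcal A_N|^2\prec N^{-1/16}$.

The function $\mathcal A_N$ is holomorphic in $(w_1,\dots,w_q)$. Its supremum on a compact set is bounded by a constant times its $L^2$ norm on a larger one. So the same estimate holds for $\mathbb E\sup|\mathcal A_N|^2$, and it is summable over the powers of two. Almost surely, therefore, $\mathcal A_N\to0$ locally uniformly along the powers of two, for all $q$, $t_1$ and $t_2$.

We fix a sample for which this and Theorem 1 hold. We choose $E\in J$ at random with density $\rho/(t_2-t_1)$. On this new probability space $\tilde h_E(w)$ is bounded for each $N$ and $w$, and the expectation of $\mathcal L[\tilde h_E]$ is $\mathcal A_N$. By the criterion, the points

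$$
y_k=\frac{N\nu(E)}\pi\left(\frac{s_k}{\sigma_N}-E\right)
$$

converge in law to $\mathrm{Sine}_\beta$.

Let $f\ge0$ on $[0,\infty)^q$ and $\omega\ge0$ on $\mathbb R$ be continuous with compact support, and let $\int\omega=1$. The functional

$$
\sum_k\omega(y_k)\,f(y_k-y_{k+1},\dots,y_{k+q-1}-y_{k+q})
$$

is nonnegative and vaguely continuous. By the definition of the Palm measure, its mean under $\mathrm{Sine}_\beta$ is $\int f\,d\mathsf P_\beta^{(q)}$.

We now calculate its mean over $E$. The $k$th term vanishes unless $E=s_k/\sigma_N+O(1/N)$. In that range, Theorem 1 and (28) give $y_j-y_{j+1}=(1+o(1))\delta_j$ for $k\le j<k+q$. The integral of $\omega(y_k)\rho(E)$ over $E$ is $(1+o(1))/N$. By (29), the contributing indices agree with $t_1N\le k\le t_2N$ up to $o(N)$ exceptions. Fatou's lemma for convergence in law gives

$$
\liminf_N\frac1{(t_2-t_1)N}\sum_{t_1N\le k\le t_2N}f(\delta_k,\dots,\delta_{k+q-1})\ge\int f\,d\mathsf P_\beta^{(q)}.
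$$

Every vague limit of these empirical measures thus dominates the probability measure $\mathsf P_\beta^{(q)}$ and has mass at most one. So the empirical measures converge weakly to $\mathsf P_\beta^{(q)}$.

Finally, let $N'$ be any large integer, and let $N$ be the power of two with $N\le N'<2N$. We take $t_1$ small and approximate $N'/N$ by a point $t_2$ of a fine finite grid. The range $1\le k\le N'$ then differs from $t_1N\le k\le t_2N$ by an arbitrarily small fraction of the indices. This proves (a). $\square$

### 7.4 Singular Vectors

*Proof of Theorem 3.* We may assume that $O$ is Hermitian, $\|O\|\le1$ and $\bar O=0$. For a finite corner and $x_k>0$, the left singular vector is $u_k=\sqrt2K^{1/2}P_1\phi_k$.

Fix a large integer $L$, and let $\Pi_L$ project onto the first $LN$ coordinates of the first block. The matrices

$$
2K^{1/2}\Pi_LO\Pi_LK^{1/2}\qquad\text{and}\qquad 2K^{1/2}\Pi_LK^{1/2}
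$$

have norms bounded in terms of $L$. Proposition 6 applies to them, with constants

$$
\theta_O=\sum_{j\le LN}\pi_jO_{jj},\qquad \theta_{\rm id}=\sum_{j\le LN}\pi_j,\qquad
\pi_j=\frac{2\operatorname{Im}M_{jj}(E)}{N\nu(E)\,d_j}.
$$

Eq. (5) gives $z\langle P_1KM\rangle+p/N=-m_1m_2$. Its imaginary part shows that $\sum_{j\le p}\pi_j=1$. By (8), $0\le\pi_j\le C\min(1,d_j)/N$. Hence $\theta_O\to0$ and $0\le1-\theta_{\rm id}\le CL^{1-a}$ for large $N$, uniformly on $J$. The constant $C$ does not depend on $L$.

As $p=n\to\infty$, the spectral projection associated with each nonzero singular value of $W$ is the norm limit of the corresponding projections of the corners. By Fatou's lemma, the bound of Proposition 6 holds for $W$ on open windows.

We cover $J$ by $O(N^{3/4})$ such windows. On each we use the constants belonging to its center. Then

$$
\mathbb E\,\frac1N\sum_{s_k/\sigma_N\in J}\left(|u_k^\dagger\Pi_LO\Pi_Lu_k-\theta_O|^2+\left|\|\Pi_Lu_k\|^2-\theta_{\rm id}\right|^2\right)\prec N^{-3/8}.
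$$

The average under the expectation therefore tends to zero almost surely along the powers of two. We also have

$$
|u_k^\dagger Ou_k-u_k^\dagger\Pi_LO\Pi_Lu_k|\le2\|(1-\Pi_L)u_k\|.
$$

It follows that the upper limit of $N^{-1}\sum_{s_k/\sigma_N\in J}|u_k^\dagger Ou_k|^2$ is at most $CL^{1-a}$. We let $L\to\infty$ and pass to the full average as in the previous proof. $\square$

## 8. Conclusions

We studied the real and complex doubly correlated Wishart model at infinite size, for regularly varying correlation spectra with exponents below $-1$. The mean positions of the singular values depend on both spectra through an explicit Weyl law. After unfolding, the spacing statistics do not depend on either spectrum, and they are already visible in a single realization. In particular, almost every Brownian sheet has GOE level spacings.

The convergence in Theorem 2 comes without a rate, because the criterion of Ref. [18] is qualitative. Non-Gaussian fields and covariances that do not factorize are not covered. Neither are correlation spectra that decay faster than every power, for which the conditions (7) cannot hold. It would be interesting to determine the decay rate at which Wigner–Dyson statistics break down.
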